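# Minimax Lower Bounds for Saturated Selection Models with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identifying restriction for missing data is often asked to have two properties. It should be a statement about the missingness mechanism alone, and it should be saturated, so that the observed data cannot refute it. We show that these two properties limit how fast the joint distribution of the study variables and the response pattern can be estimated. Consider positive densities on a cube with Hölder smoothness $\beta$, and let $m$ be the largest number of variables observed in an incomplete case. Under every restriction on the mechanism that is saturated within this smoothness class, uniform root-$n$ estimation is impossible when $\beta<m/4$, and uniform consistency is impossible when $\beta=0$. The complete-case restriction attains the threshold $m/4$. Below it, the complete-case rate $n^{-4\beta/(4\beta+m)}$ is the best possible with two response patterns. With more patterns, its exponent is the best among such restrictions that also preserve smoothness of all higher orders. In contrast, we construct a saturated pattern-mixture restriction that is correct when data are missing completely at random and is root-$n$ estimable in every dimension without smoothness.

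## 1 Introduction

The distribution of partially observed variables is identified only after a restriction is imposed. A selection model places the restriction on the missingness mechanism. A pattern-mixture model places it on the distribution of the missing values given the observed data (Little, 1993). In both cases it is attractive to use a *saturated* restriction, one that puts no constraint on the observed-data distribution (Robins, 1997). A sensitivity analysis then compares assumptions that fit the data equally well.

Chen and Sadinle (2019) introduced a large class of saturated restrictions, called donor-based, together with a kernel estimator of the full-data distribution function. For monotone missingness in $d$ variables with twice differentiable densities, their error bound is $O(h^2)+O_P(n^{-1/2})$, where the bandwidth must satisfy $nh^d/\log n\to\infty$. This gives the parametric rate only for $d\le3$. They favor restrictions that can be interpreted through the mechanism, and they ask how their theory extends to generic restrictions. One may thus try to improve their result by changing the estimator, the restriction, or both.

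For a fixed restriction, much is known. When an outcome is missing at random (MAR), Robins and Ritov (1997) showed that its mean has no uniformly consistent estimator without smoothness. With $m$ covariates and nuisance functions of smoothness $\beta<m/4$, Robins et al. (2009) proved the lower bound $n^{-4\beta/(4\beta+m)}$, building on Birgé and Massart (1995). Robins et al. (2017) attained it under a smoothness condition on the covariate density. Recent work treats density estimation under nonmonotone MAR (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026) and lower bounds for unidentified departures from missingness completely at random, or MCAR (Ma et al., 2024). Each of these results concerns a specified model. They leave open whether a different saturated restriction would be easier to estimate.

In this article we prove lower bounds that hold for all selection models that are saturated within a Hölder class. To our knowledge, they are the first minimax bounds that do not use the form of the restriction.

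*Main Contributions.*

1. For monotone or nonmonotone missingness, we show that no such model permits uniform root-$n$ estimation of the full-data distribution when $\beta<m/4$ (Theorem 1). If the model also preserves smoothness of all higher orders, its rate exponent is at most $4\beta/(4\beta+m)$.

2. With two response patterns, we obtain the bound $n^{-4\beta/(4\beta+m)}$ without that extra condition, already for the marginal distribution of one missing variable (Theorem 2).

3. We deduce that $\beta=m/4$ is the exact threshold (Corollary 4). For dropout with $\beta=2$, some choice of such a model and an estimator has the parametric rate if and only if $d\le9$.

4. We show that saturation alone has no such cost. A pattern-mixture restriction defined by projection is saturated, correct under MCAR, and root-$n$ estimable whenever complete cases have positive probability (Theorem 6 and Corollary 7).

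*Outline.* Section 2 defines the models. Section 3 states the lower bounds and explains the idea behind them. Section 4 presents the projection restriction, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Saturated Selection Models

### 2.1 Setup

The study variables $X$ take values in $\mathcal X=[0,1]^d$. The response pattern $R$ takes values in a set $\mathcal R\subseteq\{0,1\}^d$ that contains the complete pattern $1_d$. When $R=r$, we observe $X_r=(X_j:r_j=1)$ and miss $X_{\bar r}$. We write $|r|=\sum_j r_j$ and assume
$$m=\max\{|r|:r\in\mathcal R,\ r\ne1_d\}\ge1 .$$

A full-data density $f(x,r)$ has distribution function $F(x,r)=P(X\le x,R=r)$ and observed-data density
$$g(x_r,r)=(Mf)(x_r,r)=\int f(x,r)\,dx_{\bar r}.$$
The data are $n$ independent draws from $g$. We use the loss
$$\ell(\hat F,F)=\Big[\sum_{r\in\mathcal R}\int_{[0,2]^d}\{\hat F(x,r)-F(x,r)\}^2dx\Big]^{1/2}.$$
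Integrating over $[0,2]^d$ gives weight to all marginal distribution functions. A lower bound for $\ell$ also holds, up to a constant, for the supremum distance.

For $\beta>0$, let $\|v\|_\beta$ be the Hölder norm. It bounds the derivatives of order less than $\beta$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. We set $\|v\|_0=\|v\|_\infty$, and we take the maximum over $r$ for functions of $(x,r)$. Define
$$\Sigma(\beta,L)=\{\text{full-data densities }f:\ \|f\|_\beta\le L,\ f\ge1/L\}.$$
The case $\beta=2$ corresponds to assumption (A1) of Chen and Sadinle (2019).

### 2.2 Selection models and saturation

**Definition 1 (Selection model).** Let $\Pi$ be any set of mechanisms $\pi(r\mid x)$. The selection model $\mathcal F$ consists of all densities $p(x)\pi(r\mid x)$, where $\pi\in\Pi$ and $p$ is an arbitrary density on $\mathcal X$.

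We write $\mathcal F(\beta,L)=\mathcal F\cap\Sigma(\beta,L)$ and
$$\mathfrak R_n(\beta,L)=\inf_{\hat F}\ \sup_{f\in\mathcal F(\beta,L)}\mathbb E\,\ell(\hat F,F).$$
A *ball* is a set $\{g:\|g-g_*\|_\beta<t\}$ of observed-data densities, where $t>0$, $\|g_*\|_\beta<\infty$, and $g_*$ is bounded away from zero.

**Assumptions.**

* **(A1)** There is a ball in which every $g$ equals $Mf$ for some $f\in\bigcup_L\mathcal F(\beta,L)$.

* **(A2)** For a given $s>\beta$, there are a constant $L_0$ and a ball with $\|g_*\|_s<\infty$ in which every $g$ equals $Mf$ for some $f\in\mathcal F(\beta,L_0)$ with $\|f\|_s\le L_0\|g\|_s$.

Assumption (A1) is saturation within the smoothness class, required only near one distribution. The density $f$ need not be unique, and it need not depend continuously or locally on $g$. Assumption (A2) adds that smoother observed data have smoother explanations. Among our lower bounds, only Theorem 1(c) uses it.

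**Example 1 (Pattern graphs).** Give each $r\ne1_d$ a nonempty set $\mathrm{pa}(r)$ of patterns that observe a strict superset of its variables. Require $\pi(r\mid x)/\sum_{r'\in\mathrm{pa}(r)}\pi(r'\mid x)$ to depend only on $x_r$ (Chen, 2022). The choice $\mathrm{pa}(r)=\{1_d\}$ is the complete-case (CC) restriction. The monotone available-case and neighboring-case restrictions also have this form. The full-data density is obtained recursively from
$$f(x,r)=g(x_r,r)\frac{p_r(x)}{\int p_r(x)\,dx_{\bar r}},\qquad p_r(x)=\sum_{r'\in\mathrm{pa}(r)}f(x,r').$$
The interpolation inequalities for Hölder norms (Hörmander, 1976, Appendix A) give
$$\|vw\|_s\le C(\|v\|_\infty\|w\|_s+\|v\|_s\|w\|_\infty),\tag{1}$$
and $\|1/v\|_s\le C\|v\|_s$ when $v$ lies between two positive constants. Hence (A2) holds for every $s>\beta$.

**Example 2 (A nonlocal restriction).** Let $x=(u,y)$, where only the scalar $y$ can be missing. Let $S$ be any linear operator on the $\beta$-Hölder functions of $u$, with norm at most one and $S1=0$. Require the odds of missingness to have the form $v(u)+y\,(Sv)(u)$. Fitting $g$ is a linear equation in $v$. At the uniform $g$ it reads $v+Sv/2=1$. This operator is invertible and the solution is $v=1$, so (A1) holds. Here the dependence on $y$ at one value of $u$ can be determined by response rates at distant values.

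**Remark 1 (Donor-based restrictions).** Chen and Sadinle (2019) express donor-based restrictions through probabilities of $R$ given subvectors of $X$. These probabilities also involve the law of $X$, so Definition 1 need not cover every such restriction. However, under all of them a largest incomplete pattern can borrow only from the complete cases, so they all contain the classical MAR problem with $m$ covariates. Our interest is in restrictions that need not contain it.

## 3 Theory

Throughout, $\delta_n=n^{-4\beta/(4\beta+m)}$. This is of larger order than $n^{-1/2}$ exactly when $\beta<m/4$.

### 3.1 Lower bounds

**Theorem 1 (Arbitrary response patterns).** *Let $0\le\beta<m/4$, and let $\mathcal F$ be a selection model satisfying (A1). In each case below there are $L<\infty$ and $c>0$ such that the bound holds for all large $n$.*

*(a) If $\beta=0$, then $\mathfrak R_n(0,L)\ge c$.*

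*(b) If $\beta>0$, then $\mathfrak R_n(\beta,L)\ge c\,(\delta_n\,n^{-1/2})^{1/2}$.*

*(c) If $\beta>0$ and (A2) holds for some $s>\beta$, then*
$$\mathfrak R_n(\beta,L)\ge c\,\delta_n^{s/(s+\beta)}\,(n^{-1/2})^{\beta/(s+\beta)}.$$

Part (a) extends the conclusion of Robins and Ritov (1997) from MAR to every selection model satisfying (A1). Part (b) shows that the parametric rate is missed by a power of $n$. If (A2) holds for every $s$, part (c) excludes every exponent larger than $4\beta/(4\beta+m)$.

When one block of variables is either fully observed or fully missing, saturation alone gives the sharp rate.

**Theorem 2 (Two response patterns).** *Let $\mathcal R=\{r_*,1_d\}$ and $0<\beta<m/4$, and let $\mathcal F$ be a selection model satisfying (A1). There are $L<\infty$ and $c>0$ such that $\mathfrak R_n(\beta,L)\ge c\,\delta_n$ for all large $n$. The same bound holds for estimating, in $L^2[0,1]$, the marginal distribution function of any one variable that is missing under $r_*$.*

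We now describe the idea of the proofs. Add many small bumps with signs $\lambda_j$ to the observed density of one pattern. Saturation supplies a full-data density $f_\lambda$ for each sign vector, and Definition 1 lets us multiply $f_\lambda$ by any positive weight function of $x$. We use a weight that oscillates in step with the signs. The product of the two oscillations has a nonzero average, which moves the estimand.

Two difficulties arise that are absent under MAR. First, $f_\lambda$ may depend on all the signs in an arbitrary way, so the likelihood does not factor over the bumps. We replace the usual independent signs by a prior fitted to the model, under which $f_\lambda$ is sub-Gaussian and the signs keep much of their entropy. Second, the average effect of the weight must be invisible in every observed pattern. Each incomplete pattern sees only a function of at most $d-1$ variables, while the weight has $d$ variables. A dimension count therefore leaves room to hide the effect.

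**Remark 2 (The estimand).** Theorem 1 concerns $F(x,r)$, the estimand of Chen and Sadinle (2019). With three patterns it cannot be replaced by the law of $X$ alone. Take $\mathcal R=\{0_d,r_*,1_d\}$, require $\pi(1_d\mid x)$ to be constant, and let $\pi(r_*\mid x)$ be any function of $x_{r_*}$. Near the uniform $g$, we can fit the data with $p(x)=g(x\mid1_d)$ and $\pi(r_*\mid x)=g(x_{r_*},r_*)/p(x_{r_*})$. Thus (A1) holds, yet the complete cases are a random sample from $p$.

### 3.2 Sharpness

The following upper bound is known in substance (Kerkyacharian and Picard, 1996; Robins et al., 2017). We include a proof for our loss.

**Proposition 3.** *Under the CC restriction, $\mathfrak R_n(\beta,L)=O\{\max(n^{-1/2},\delta_n)\}$ for all $\beta>0$ and $L$.*

Theorem 1(b), Proposition 3 and Example 1 give the threshold.

**Corollary 4.** *Let $\beta>0$. A selection model that satisfies (A1) and has $\mathfrak R_n(\beta,L)=O(n^{-1/2})$ for every $L$ exists if and only if $\beta\ge m/4$. For monotone dropout with $m=d-1$ and $\beta=2$, the condition is $d\le9$.*

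Rates written as $O_P(n^{-1/2})$ usually refer to one fixed distribution. For closed, identified models, the obstruction also applies to this weaker requirement.

**Corollary 5.** *Let $0<\beta<m/4$, and let the selection model $\mathcal F$ satisfy (A1). Suppose that each $\mathcal F(\beta,L)$ is closed under uniform limits and that $M$ is one-to-one on their union. Then for every sequence of estimators there is a fixed $f$ in that union under which $\ell(\hat F_n,F)$ is not $O_P(n^{-1/2})$.*

## 4 A Pattern-Mixture Restriction with the Parametric Rate

In this section distributions need not have densities. Let $k$ be a continuous positive definite kernel on $\mathcal X$ for which
$$\|\sigma\|_k^2=\sum_r\iint k(x,x')\,\sigma(dx,r)\,\sigma(dx',r)$$
defines a norm on finite signed measures. This is the maximum mean discrepancy (Gretton et al., 2012). Put $\bar k=\max_xk(x,x)$.

Let $\Theta(G)$ be the set of full-data distributions whose observed-data distribution is $G$. It is nonempty, convex and weakly compact, so every signed measure has a unique nearest point in it.

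**Definition 2 (Projection restriction).** Let $T(G)$ be any working guess of the full-data distribution, possibly incompatible with $G$. Define $A(G)$ as the point of $\Theta(G)$ nearest to $T(G)$.

This restriction is saturated by construction. Given an estimator $\hat T$ of $T(G)$, let $\hat F$ be the point of $\Theta(\hat G)$ nearest to $\hat T$, where $\hat G$ is the empirical observed-data distribution. Then $\hat F$ is finite-sample nonparametrically saturated in the sense of Chen and Sadinle (2019).

**Theorem 6.** *For every $G$, every $n$ and every estimator $\hat T$,*
$$\mathbb E\|\hat F-A(G)\|_k^2\le\mathbb E\|\hat T-T(G)\|_k^2+\bar k/n .$$

Imputation by matching distributions appears in Muzellec et al. (2020), and our proof resembles stability arguments for support vector machines (Steinwart and Christmann, 2008). We use the theorem to show that Definition 1 cannot be dropped from Theorems 1 and 2.

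Take the guess in which every pattern resembles the complete cases,
$$T(G)(dx,r)=g(r)\,G(dx\mid1_d),\qquad g(r)=P(R=r).$$
Let $\hat T=T(\hat G)$, using any fixed distribution in place of $\hat G(\cdot\mid1_d)$ if there are no complete cases. Take $k(x,x')=\prod_jk_0(x_j,x_j')$, where
$$k_0(u,v)=1+\int_0^1\{I(u\le t)-t\}\{I(v\le t)-t\}\,dt .$$

**Corollary 7.** *For this choice and every $G$ with $g(1_d)>0$,*
$$\mathbb E\,\ell\{\hat F,A(G)\}^2\le\frac{11\,(8/3)^d}{n\,g(1_d)}.$$
*Under MCAR, $A(G)$ is the true full-data distribution. Moreover, the set of densities in the range of $A$ satisfies (A1) and (A2) for all $s>\beta\ge0$.*

## 5 Discussion

We showed that, within the Hölder classes considered here, the smoothness threshold known from MAR follows from two general features of a restriction: that it is saturated, and that it concerns only the mechanism. Either feature alone is compatible with the parametric rate. MCAR is a selection model that is not saturated, and the projection restriction is saturated but is not a selection model.

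Our bounds are not known to be sharp in one case. With three or more patterns and only (A1), the threshold is exact, but Theorem 1(b) does not match the rate $\delta_n$. We do not know whether a model that violates (A2) can achieve a rate in between. The lower bounds also use the continuity of the missing variables, and we make no claim for categorical outcomes.

The projection restriction is offered as an example of what is statistically possible. Its extrapolation distributions need not have densities, and we have not studied how to compute it.

## Appendix: Proofs

### A.1 Construction common to the lower bounds

Let $0\le\beta<m/4$. Fix a pattern $r_*$ with $|r_*|=m$ and write $x=(u,y)$, where $u=x_{r_*}$. Constants $c,C$ may depend on the model, $\beta$ and $s$. They never depend on $n$, or on the quantities $h$, $\lambda$ and $\zeta$ introduced below. Norms $\|\cdot\|_{L^2}$ include the sum over patterns.

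A random vector $V$ in a Hilbert space is *$\sigma$-sub-Gaussian* if $\mathbb E\exp\langle v,V-\mathbb EV\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. Its image under an affine map with linear part of norm $C$ is then $C\sigma$-sub-Gaussian.

The first lemma is a mean-field variational argument. The idea of spending entropy to remove correlations comes from Raghavendra and Tan (2012) and Eldan (2020).

**Lemma 1.** *Let $(V_\lambda)_{\lambda\in\Lambda}$ be finitely many vectors of norm at most $b$, and let $\sigma>0$. There is a distribution $\mu$ on $\Lambda$ under which $V_\lambda$ is $\sigma$-sub-Gaussian and whose entropy is at least $\log|\Lambda|-b^2/(2\sigma^2)$.*

**Proof.** Put $\Gamma(t)=\log\sum_\lambda e^{\langle t,V_\lambda\rangle}$. The function $\Gamma(t)-\sigma^2\|t\|^2/2$ attains its maximum at some $t$ in the span of the $V_\lambda$. Let $\mu(\lambda)=e^{\langle t,V_\lambda\rangle-\Gamma(t)}$. Stationarity gives $\mathbb E_\mu V=\sigma^2t$. Maximality gives
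$$\Gamma(t+v)-\Gamma(t)\le\langle v,\sigma^2t\rangle+\sigma^2\|v\|^2/2,$$
which is the sub-Gaussian bound. The entropy equals $\Gamma(t)-\sigma^2\|t\|^2$, and by maximality this is at least $\Gamma(0)-\sigma^2\|t\|^2/2$. Finally, $\|t\|\le b/\sigma^2$. $\Box$

**A uniform form of saturation.** Under (A1), Baire's theorem shows that some set $M\mathcal F(\beta,L_1)$, with $L_1\ge1$, is dense in a smaller ball. From now on we use this ball and call its center $g_*$. Given $g$ in it and a small $\zeta>0$, choose $f^\circ\in\mathcal F(\beta,L_1)$ with $\|g-Mf^\circ\|_\beta\le\zeta$, and set
$$f(x,r)=f^\circ(x,r)+(g-Mf^\circ)(x_r,r).$$
With $L_0=2L_1$, we obtain
$$Mf=g,\qquad f\in\Sigma(\beta,L_0),\qquad f^\circ\in\mathcal F(\beta,L_0),\qquad\|f-f^\circ\|_\infty\le\zeta.\tag{2}$$
When working under (A2), we instead use the ball and the densities given by that assumption, with $f=f^\circ$.

**The perturbations.** Let $q=\lfloor\beta\rfloor+1$, and let $e_1$ be the first coordinate vector. Choose a small closed cube $U\subset(0,1/(q+1))^m$. Choose a $C^\infty$ function $B$, compactly supported in $(0,1)^m$, such that $|B|\le1$, $\int B=0$, and
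$$B=(-1)^i\quad\text{on }U+\tfrac{i}{q+1}e_1,\qquad i=0,\dots,q.\tag{3}$$
Divide $[0,1]^m$ into $N=h^{-m}$ cells of side $h$. Let $B_j$ and $U_j$ be the copies of $B$ and $U$ in cell $j$. For $\lambda\in\{-1,1\}^N$, put
$$w_\lambda=\sum_j\lambda_jB_j,\qquad g_\lambda=g_*+\epsilon\,w_\lambda(u)\,I(r=r_*),\qquad\epsilon=\epsilon_0h^\beta .$$
Fix $\epsilon_0\le1/(8L_0)$ so small that every $g_\lambda$ lies in the concentric ball of half the radius. Define $n_h=\sqrt N/\epsilon^2$. As $h\to0$,
$$\epsilon^2\asymp n_h^{-4\beta/(4\beta+m)},\qquad \epsilon^4n_h=N/n_h\to\infty.\tag{4}$$
Let $f_\lambda$ and $f_\lambda^\circ$ satisfy (2) for $g_\lambda$, with $\zeta=n_h^{-2}$.

**The prior.** Each proof will specify a set $\Lambda$ of at least $2^{3N/4}$ sign vectors, and vectors $V_\lambda$ of norm at most $C$. Lemma 1 then gives a prior $\mu$ with entropy at least $(N/2)\log2$, under which $V_\lambda$ is $CN^{-1/2}$-sub-Gaussian. Put
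$$v_j=\operatorname{Var}_\mu\lambda_j,\qquad\bar w=\mathbb E_\mu w_\lambda,\qquad\xi_\lambda=w_\lambda-\bar w .$$
The entropy of $\lambda_j$ is at most $\sqrt{v_j}\log2$. By subadditivity, the average of $\sqrt{v_j}$ is at least $1/2$. Hence
$$v_j\ge1/16\quad\text{for at least }N/3\text{ cells}.\tag{5}$$

**The functionals.** For $\phi\in C^\infty(\mathcal X)$ with $|\phi|\le1$, let $\theta_\phi(f)=\int\phi(x)f(x,r_*)\,dx$. Extend $\phi$ smoothly so that it has compact support in $(-1,2)^d$. Then
$$\theta_\phi(f)=(-1)^d\int_{[0,2]^d}F(x,r_*)\,\partial_1\cdots\partial_d\phi(x)\,dx .$$
Thus any $\hat F$ yields an estimator of $\theta_\phi$ with error at most $C_\phi\,\ell(\hat F,F)$. We will only use functions $\phi$ from a finite family that does not depend on $h$, so it suffices to prove lower bounds for $\theta_\phi$.

**Lemma 2.** *Suppose that, for all small $h$, there are functions $\tau_\lambda(x)$ and $\phi$ such that:*

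1. *$\|\tau_\lambda\|_\infty\le\min(C\epsilon,1/4)$ and $\|\tau_\lambda\|_\beta\le C$;*
2. *$(w_\lambda,\ f_\lambda,\ \tau_\lambda f_\lambda/\epsilon)$ is $CN^{-1/2}$-sub-Gaussian in $L^2$ under $\mu$;*
3. *$\|M\,\mathbb E_\mu(\tau_\lambda f_\lambda)\|_{L^2}\le Cn_h^{-1/2}$;*
4. *$D=\theta_\phi\{\mathbb E_\mu(\tau_\lambda f_\lambda)\}$ satisfies $D\sqrt{n_h}\to\infty$.*

*Then there are $L$ and $\eta>0$ with the following property. For small $h$ and $n\le\eta n_h$, every estimator of $\theta_\phi$ errs by at least $D/4$, with probability at least $1/3$, under some member of $\mathcal F(\beta,L)$.*

**Proof.** Put $z_\lambda=\sum_r\int\tau_\lambda f_\lambda\,dx$ and $f'_\lambda=(1+\tau_\lambda-z_\lambda)f_\lambda$. This is a density with the same mechanism as $f_\lambda$. By condition 1, it is at least $f_\lambda/2$ and lies in a fixed class $\Sigma(\beta,L)$. Conditions 2 and 3 and (4) give $\mathbb E_\mu z_\lambda^2\le C/n_h$.

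*Closeness of the two mixtures.* Define
$$\tilde g_\lambda=g_\lambda+M(\tau_\lambda f_\lambda)-z_\lambda g_*=Mf'_\lambda+z_\lambda(g_\lambda-g_*).$$
This is a density bounded below by $1/(4L_0)$. Let $p_\lambda$ denote either $g_\lambda$ or $\tilde g_\lambda$, and put $\bar p=\mathbb E_\mu p_\lambda$ and $\Delta_\lambda=p_\lambda-\bar p$. Then $\|\Delta_\lambda\|_{L^2}\le C\epsilon$, and $\Delta_\lambda$ is $C\epsilon N^{-1/2}$-sub-Gaussian. With $\lambda'$ an independent copy of $\lambda$,
$$
\begin{aligned}
1+\chi^2(\mathbb E_\mu p_\lambda^{\otimes n},\bar p^{\otimes n})
&=\mathbb E\,(1+\langle\Delta_\lambda,\Delta_{\lambda'}/\bar p\rangle)^n\\
&\le\mathbb E\exp(n\langle\Delta_\lambda,\Delta_{\lambda'}/\bar p\rangle)\le\exp(Cn^2\epsilon^4/N)\le e^{C\eta^2}.
\end{aligned}
$$

For densities bounded below, the total variation distance between their $n$-fold products is at most $C\sqrt n$ times their $L^2$ distance. Both $\|\mathbb E_\mu(\tilde g_\lambda-g_\lambda)\|_{L^2}$ and $\mathbb E_\mu\|\tilde g_\lambda-Mf'_\lambda\|_{L^2}$ are at most $Cn_h^{-1/2}$. So, for small $\eta$, the mixtures $\mathbb E_\mu(Mf_\lambda)^{\otimes n}$ and $\mathbb E_\mu(Mf'_\lambda)^{\otimes n}$ are within $1/4$ in total variation.

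*Separation.* We have
$$\theta_\phi(f'_\lambda)=\theta_\phi(f_\lambda)+\theta_\phi(\tau_\lambda f_\lambda)-z_\lambda\theta_\phi(f_\lambda).$$
The first two terms have variance $O(1/N)$, and the third has second moment $O(1/n_h)$. Put $t=\mathbb E_\mu\theta_\phi(f_\lambda)$. By condition 4, with prior probability tending to one, $\theta_\phi(f_\lambda)$ is within $D/8$ of $t$ and $\theta_\phi(f'_\lambda)$ is within $D/8$ of $t+D$.

*Conclusion.* Replace $f_\lambda$ by $f_\lambda^\circ$, keeping $\tau_\lambda$ and recomputing $z_\lambda$. Both families then lie in $\mathcal F(\beta,L)$, by Definition 1. The sample distributions change by $O(n\zeta)=o(1)$ in total variation, and the functionals change by $O(\zeta)=o(D)$. Comparing an estimator with $t+D/2$ gives a test between the two mixtures. Its two error probabilities sum to at least $3/4-o(1)$, which proves the claim. $\Box$

Given $n$, we take the largest $h$ with $1/h$ an integer and $n\le\eta n_h$. Then $n_h\asymp n$ and $\epsilon^2\asymp\delta_n$.

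### A.2 Proof of Theorem 1

We need a dimension count of the kind used for linear superpositions of functions (Vitushkin and Khenkin, 1967).

**Lemma 3.** *Let $\psi,\psi_1,\dots,\psi_p$ be bounded Borel functions on $\mathcal X$. Divide $\mathcal X$ into cubes $Q_i$, $i\in\{0,\dots,K-1\}^d$, of side $1/K$. There are Borel functions $\alpha_i:\mathcal X\to[-1,1]$ and $\omega:\mathcal X\to[0,1]$ such that:*

1. *each $\alpha_i$ vanishes on the cubes that touch the boundary of $\mathcal X$;*
2. *$\int_0^1\alpha_i\psi_l\,dx_j=0$ almost everywhere, for all $i,l,j$;*
3. *$\alpha_i\psi=\omega|\psi|$ almost everywhere on $Q_i$, and $\int(1-\omega)\le d(p+2)/K$.*

**Proof.** For an offset $o\in[0,1/K)^d$, consider the grid of points $o+i/K$. Let $H_o\subseteq\mathbb R^{K^d}$ be the space of arrays that vanish at boundary indices and whose products with each $\psi_l$ sum to zero along every axis-parallel grid line. Its codimension is at most $d(p+2)K^{d-1}$. The orthogonal projection $P_o$ onto $H_o$ is a Borel function of $o$, with entries in $[-1,1]$. Set
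$$\alpha_i(o+i'/K)=P_o(i',i)\operatorname{sign}\psi(o+i/K),\qquad\omega(o+i/K)=P_o(i,i).$$
The columns of $P_o$ lie in $H_o$. This gives property 1 and, after integrating over $o_j$, property 2. The sum $\sum_i\{1-P_o(i,i)\}$ equals the codimension of $H_o$, and integrating it over $o$ gives property 3. $\Box$

We prove (b) and (c) together, taking $s=\beta$ for (b). In both cases
$$\|f_\lambda\|_s\le Ch^{\beta-s}.\tag{6}$$
Define $\gamma$ by $\epsilon^2\gamma^{\beta+s}=n_h^{-1/2}$, and put $\rho=\gamma h$. By (4), $\gamma\to0$.

Regard $w_\lambda$ as a function on $\mathcal X$, extended by zero outside. Construct $\mu$ from $\Lambda=\{-1,1\}^N$ and $V_\lambda=(w_\lambda,f_\lambda,W_\lambda)$, with $L^2$ norms, where
$$W_\lambda(x,r,t)=w_\lambda(x-\rho t)f_\lambda(x,r),\qquad t\in[-1,1]^d .$$
For multi-indices $a$ with $|a|<s$, define
$$\psi_{r,a}(x)=\mathbb E_\mu\{\xi_\lambda(x)\,\partial^af_\lambda(x,r)\},\qquad\psi=\psi_{r_*,0}.$$

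**Step 1: $\psi$ is large on a set of fixed measure.** We show that $|\psi|\ge\epsilon/32$ on a set of measure at least some constant $\kappa>0$.

Put $b_j(x)=\operatorname{Cov}_\mu\{\lambda_j,f_\lambda(x,r_*)\}$, so that $\|b_j\|_\beta\le L_0$. For $u$ in cell $j$,
$$\psi(u,y)=B_j(u)b_j(u,y),\qquad\int b_j(u,y)\,dy=\epsilon v_jB_j(u).$$
Consider the finite difference
$$\nabla b_j(u,y)=\sum_{i=0}^q(-1)^i\binom qi\,b_j\big(u+\tfrac{ih}{q+1}e_1,\ y\big),\qquad u\in U_j .$$
Since $q>\beta$, we have $|\nabla b_j|\le C\epsilon$. By (3), $\int\nabla b_j(u,y)\,dy=2^q\epsilon v_j$.

Suppose $v_j\ge1/16$. Then for each $u\in U_j$, the inequality $\nabla b_j\ge2^q\epsilon/32$ holds on a set of $y$ of measure at least $c$. For these $y$, one of the $q+1$ points in the difference has $|b_j|\ge\epsilon/32$, and $|B_j|=1$ at that point. The cell therefore contributes measure at least $ch^m$. The claim follows from (5).

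**Step 2: choice of direction.** Apply Lemma 3 to $\psi$ and the functions $\psi_{r,a}$, whose number $p$ is fixed. Choose $C^\infty$ functions $0\le\phi_i\le1$, supported in $Q_i$, with $\int(1-\sum_i\phi_i)\le1/K$. Then
$$\sum_i\int\phi_i\alpha_i\psi=\int\Big(\sum_i\phi_i\Big)\omega|\psi|\ge\frac{\epsilon}{32}\Big\{\kappa-\frac{d(p+2)+1}{K}\Big\}.$$
Fix $K$ so that the expression in braces is at least $\kappa/2$. For some $i$, the functions $\alpha=\alpha_i$ and $\phi=\phi_i$ satisfy
$$\int\phi\,\alpha\,\psi\ge c\,\epsilon.\tag{7}$$

**Step 3: the weight.** Let $\Psi$ be a $C^\infty$ kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $0<|a|<s$. Put $\Psi_\rho=\rho^{-d}\Psi(\cdot/\rho)$ and
$$\tau_\lambda=\epsilon\gamma^\beta\,\Psi_\rho*(\alpha\xi_\lambda).$$
For small $h$ we have $\rho<1/K$, so the convolution does not reach the boundary of $\mathcal X$. We verify the four conditions of Lemma 2.

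*Condition 1.* We have $\|\tau_\lambda\|_\infty\le C\epsilon\gamma^\beta$ and $\|\tau_\lambda\|_\beta\le C\epsilon\gamma^\beta\rho^{-\beta}\le C$.

*Condition 2.* The function $\tau_\lambda f_\lambda/\epsilon$ equals
$$\gamma^\beta\int\Psi(t)\,\alpha(x-\rho t)\{W_\lambda(x,r,t)-\bar w(x-\rho t)f_\lambda(x,r)\}\,dt .$$
This is the image of $V_\lambda$ under a linear map that has bounded norm and does not depend on $\lambda$.

*Condition 3.* The complete pattern contributes zero, because $f_\lambda(\cdot,1_d)$ does not depend on $\lambda$ and $\mathbb E_\mu\tau_\lambda=0$. For any other $r$, expand $f_\lambda(x,r)$ about the convolution variable $z$. By (6), the Taylor remainder is $O(\rho^sh^{\beta-s})=O(\epsilon\gamma^s)$. Hence, uniformly in $x$,
$$\mathbb E_\mu\{\tau_\lambda(x)f_\lambda(x,r)\}=\epsilon\gamma^\beta\sum_{|a|<s}\int\Psi_\rho(x-z)\frac{(x-z)^a}{a!}\,\alpha(z)\psi_{r,a}(z)\,dz+O(\epsilon^2\gamma^{\beta+s}).$$
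Choose $j$ with $r_j=0$ and integrate over $x_j$. The integral of $\Psi_\rho(x-z)(x-z)^a$ over $x_j$ does not depend on $z_j$. Integration over $z_j$ then makes every term of the sum vanish, by Lemma 3. The remainder is $O(n_h^{-1/2})$ by the choice of $\gamma$.

*Condition 4.* The moment conditions and (6) give, for $z$ in the support of $\alpha$,
$$\int\Psi_\rho(x-z)\phi(x)f_\lambda(x,r_*)\,dx=\phi(z)f_\lambda(z,r_*)+O(\epsilon\gamma^s).$$
By (7), for small $h$,
$$D=\epsilon\gamma^\beta\Big\{\int\phi\,\alpha\,\psi+O(\epsilon\gamma^s)\Big\}\ge c\,\epsilon^2\gamma^\beta=c\,\gamma^{-s}n_h^{-1/2}.$$

Lemma 2 now applies. Since $\epsilon^2\gamma^\beta=(\epsilon^2)^{s/(s+\beta)}(n_h^{-1/2})^{\beta/(s+\beta)}$, parts (b) and (c) follow.

**Step 4: the case $\beta=0$.** Take $\rho=0$, use only the multi-index $a=0$, and put $\tau_\lambda=\epsilon\alpha\xi_\lambda$. Steps 1 and 2 are unchanged. Condition 1 holds because $|\tau_\lambda|\le2\epsilon_0\le1/4$, and condition 2 holds as before. Now $\mathbb E_\mu\{\tau_\lambda f_\lambda(\cdot,r)\}=\epsilon\alpha\psi_{r,0}$ exactly, so the norm in condition 3 is zero. By (7), $D\ge c\epsilon_0^2$. This proves (a). $\Box$

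### A.3 Proof of Theorem 2

Let $y_1$ be any missing coordinate. For an integer $J$ to be fixed, choose $C^\infty$ functions $\phi_1,\dots,\phi_J$ of $y_1$ with $\sum_l\phi_l^2=1$, each supported in an interval of length at most $3/J$. Put
$$a_{l,\lambda}(u)=\int\phi_l(y_1)f_\lambda(u,y,r_*)\,dy,\qquad\text{so that}\quad\|a_{l,\lambda}\|_\beta\le3L_0/J .$$

By Kolmogorov and Tikhomirov (1959), for $0<t\le b$ the $\beta$-Hölder ball of radius $b$ on $[0,1]^m$ can be partitioned into at most $\exp\{C(b/t)^{m/\beta}\}$ sets of uniform diameter at most $t$. Take $t=C_1J^{\beta/m-1}\epsilon$. Classifying $\lambda$ by the sets containing $a_{1,\lambda},\dots,a_{J,\lambda}$ gives at most
$$\exp\big[C\{3L_0/(C_1\epsilon_0)\}^{m/\beta}N\big]$$
classes. Choose $C_1$, independently of $J$, so that this is at most $2^{N/4}$. Let $\Lambda$ be a largest class, and construct $\mu$ from $V_\lambda=(w_\lambda,f_\lambda,w_\lambda f_\lambda)$.

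Define
$$v(u)=\mathbb E_\mu\xi_\lambda(u)^2,\qquad b_l(u)=\epsilon^{-1}\operatorname{Cov}_\mu\{w_\lambda(u),a_{l,\lambda}(u)\}.$$
The choice of $\Lambda$ gives $|b_l|\le C_1J^{\beta/m-1}$. By (5), $\int v^2\ge c_0$, where $c_0=\int B^4/768$ does not depend on $J$. Since $\beta<m/2$, we can fix $J$ so that
$$\sum_lb_l^2\le C_1^2J^{2\beta/m-1}\le c_0/2 .$$
For each $l$, consider the weight
$$\tau_{l,\lambda}(x)=\epsilon\,\xi_\lambda(u)\{v(u)\phi_l(y_1)-b_l(u)\}.$$
We again verify the conditions of Lemma 2.

*Condition 1.* For $\lambda\in\Lambda$, the functions $\epsilon\xi_\lambda$ and $a_{l,\lambda}-\mathbb E_\mu a_{l,\lambda}$ have supremum norm $O(\epsilon)$ and $\beta$-norm $O(1)$. Apart from the fixed factor $\phi_l$, each term of $\tau_{l,\lambda}$ is $\epsilon^{-2}$ times an average of products of three such functions. Condition 1 follows from (1).

*Condition 2.* This follows from
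$$\tau_{l,\lambda}f_\lambda/\epsilon=(v\phi_l-b_l)(w_\lambda f_\lambda-\bar wf_\lambda).$$

*Condition 3.* The complete pattern again contributes zero. Since $\int f_\lambda(u,y,r_*)\,dy=g_*(u,r_*)+\epsilon w_\lambda(u)$,
$$\int\mathbb E_\mu\{\tau_{l,\lambda}(x)f_\lambda(x,r_*)\}\,dy=\epsilon\,(v\cdot\epsilon b_l-b_l\cdot\epsilon v)=0 .$$

*Condition 4.* Put $D_l=\theta_{\phi_l}\{\mathbb E_\mu(\tau_{l,\lambda}f_\lambda)\}$. Using $\sum_l\phi_l^2=1$,
$$\sum_lD_l=\epsilon^2\int\Big(v^2-\sum_lb_l^2\Big)\,du\ge c_0\epsilon^2/2 .$$
So $D_l\ge c\epsilon^2$ for some $l$, and (4) gives condition 4 for that $l$.

Lemma 2 yields the bound $c\,\delta_n$ for $\theta_{\phi_l}$, and hence for $F$. For the last assertion of the theorem, note that
$$\theta_{\phi_l}(f)=\phi_l(1)-\int_0^1\phi_l'(t)P(Y_1\le t)\,dt-\mathbb E\{\phi_l(Y_1)I(R=1_d)\}.$$
A sample mean estimates the final term with error $O_P(n^{-1/2})=o_P(\delta_n)$, uniformly in $f$. The bound therefore passes to the distribution function of $Y_1$. $\Box$

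### A.4 Proof of Proposition 3

Put $\Delta_n=\max(n^{-1/2},\delta_n)$. It suffices to estimate each $F(x,r)$ with mean squared error $C\Delta_n^2$, uniformly in $x\in\mathcal X$. Because $F$ is Lipschitz, only a finite grid of $x$ is needed. Sample proportions suffice when $r=1_d$ or $|r|=0$. We treat $|r|=m$; the same argument in lower dimension covers the other patterns.

Under CC, $F(x,r)=\int_Ea_1a_2/a_3$, where $E=[0,x_r]$. Here $a_1,a_2,a_3$ are the subdensities of $X_r$ on the observable events
$$\{R=r\},\qquad\{R=1_d,\ X_{\bar r}\le x_{\bar r}\},\qquad\{R=1_d\}.$$
They have $\beta$-norm at most $L$, and $a_3\ge1/L$. If $|E|\le\Delta_n$, we estimate $F(x,r)$ by zero. Assume otherwise.

**Reduction to cubic functionals.** Use half of the sample to construct pilot estimators of the $a_i$ that obey the same bounds and have uniform error of order $(\log n/n)^{\beta/(2\beta+m)}$ in eighth mean. Piecewise polynomial projection estimators, replaced by nearest points of a fine net of the class, have this property by Bernstein's inequality.

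Expand $a_1a_2/a_3$ to third order about the pilots. The remainder has order $(\log n/n)^{4\beta/(2\beta+m)}=o(\Delta_n)$. Conditionally on the pilots, it remains to estimate finitely many integrals $\int_Ep_1p_2p_3$. Each $p_i$ is a known function of bounded $\beta$-norm, possibly multiplied by one of $a_1,a_2,a_3$.

Rescale $E$ to the unit cube and put $n'=n|E|$. Three disjoint parts of the remaining sample give independent weighted empirical measures $\hat p_i$ such that
$$\mathbb E\int v\,d\hat p_i=\int vp_i,\qquad\operatorname{Var}\int v\,d\hat p_i\le C\|v\|_{L^2}^2/n'.$$
A known $p_i$ serves as its own estimate.

**Bias.** Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on dyadic cubes of side $2^{-j}$, with $P_{-1}=0$. Let $J$ be the least integer with $2^{Jm}\ge(n\Delta_n)^2$. Then $2^{-2J\beta}\le\Delta_n$. Put $e_{i,j}=p_i-P_jp_i$ and $j_0=\lceil2J/3\rceil$, and write
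$$p_1p_2p_3=\prod_ie_{i,j_0}+\sum_{j=0}^{j_0}\Big(\prod_ie_{i,j-1}-\prod_ie_{i,j}\Big).$$
The first product is $O(2^{-2J\beta})$, and we drop it.

The $j$th summand is a sum of three products $u_1u_2u_3$. In each, $u_1$ has the form $(P_j-P_{j-1})p_i$, and the other factors are residuals of the other two functions at level $j-1$ or $j$. On each level-$j$ cube, rescaled to unit size, all three factors have $\beta$-norm $O(2^{-j\beta})$.

Replace $u_2,u_3$ by $P_lu_2,P_lu_3$, where $l=J-\lfloor j/3\rfloor$. For large $n$, $l\ge j$. With $P^\perp=\mathrm{Id}-P_l$, the integral changes by
$$\int P^\perp(u_1u_3)\,P^\perp u_2+\int P^\perp(u_1u_2)\,P^\perp u_3-\int u_1\,P^\perp u_2\,P^\perp u_3=O(2^{-j\beta-2l\beta}).$$
These errors sum over $j$ to $O(2^{-2J\beta})$.

**Variance.** Substitute $\hat p_i$ for $p_i$ in each resulting trilinear form. The estimator is unbiased for that form. Expand it in the independent errors $\hat p_i-p_i$. The kernel of $P_l$ is $O(2^{lm})$ on the diagonal, so the terms with one, two and three errors have variances at most
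$$C2^{-4j\beta}/n',\qquad C2^{-2j\beta+lm}/n'^2,\qquad C2^{(j+l)m}/n'^3 .$$
Summing over $j$ bounds the standard deviation by
$$C\big(n'^{-1/2}+2^{Jm/2}/n'+2^{13Jm/18}/n'^{3/2}\big).$$
Since $n'\ge n\Delta_n\ge c\,2^{Jm/2}$, the third term is at most a constant times the second. Multiplying by $|E|$ to undo the rescaling gives $C\Delta_n$. $\Box$

### A.5 Proof of Corollary 5

Suppose that the error is $O_P(n^{-1/2})$ under every $f$ in the union. For integers $j$, let
$$\mathcal F_j=\{f\in\mathcal F(\beta,j):\ P_f(\sqrt n\,\ell(\hat F_n,F)>j)\le1/10\ \text{ for all }n\ge j\}.$$
These sets cover the union. The displayed probability is lower semicontinuous in $f$ for the uniform norm, so each $\mathcal F_j$ is compact by the Arzelà–Ascoli theorem. Thus each $M\mathcal F_j$ is closed, and by Baire's theorem one of them contains a ball.

Run the proof of Theorem 1(b) in this ball, with $f_\lambda=f_\lambda^\circ\in\mathcal F_j$. Multiply $\tau_\lambda$ by a small constant so that every $Mf'_\lambda$ also lies in the ball. This preserves the conditions of Lemma 2. Since $M$ is one-to-one, $f'_\lambda\in\mathcal F_j$. The proof of Lemma 2 then gives a member of $\mathcal F_j$ under which $\ell(\hat F_n,F)\ge cD$ with probability at least $1/3$. As $\sqrt nD\to\infty$, this contradicts the definition of $\mathcal F_j$. $\Box$

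### A.6 Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** Write $F=A(G)$ and $T=T(G)$. Define the continuous functions
$$\chi(x,r)=\int k(x,x')\,(T-F)(dx',r),\qquad\chi^*(x_r,r)=\max_{x_{\bar r}}\chi(x,r).$$
The optimality condition for the projection says that $F$ maximizes $\int\chi\,dF'$ over $F'\in\Theta(G)$. Completing each observation by its lexicographically first maximizer shows that this maximum is $\int\chi^*dG$. Hence $\chi=\chi^*$ almost surely under $F$.

Since $F\in\Theta(G)$, we may realize the data as the observed part of an independent sample of size $n$ from $F$. Let $F_n$ be the empirical distribution of that full sample. Then $F_n\in\Theta(\hat G)$, and almost surely $\int\chi\,dF_n=\int\chi^*d\hat G\ge\int\chi\,d\hat F$. Together with the optimality condition for $\hat F$, this gives
$$\langle T-F,\hat F-F_n\rangle_k\le0,\qquad\langle\hat T-\hat F,F_n-\hat F\rangle_k\le0 .$$

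Put $e=\hat F-F$, $a=\hat T-T$ and $b=F_n-F$. Adding the two inequalities gives $\langle e-a,e-b\rangle_k\le0$, that is, $\|e-(a+b)/2\|_k\le\|a-b\|_k/2$. Therefore
$$\|e\|_k^2\le\tfrac14(\|a+b\|_k+\|a-b\|_k)^2\le\|a\|_k^2+\|b\|_k^2 .$$
Finally, $\mathbb E\|b\|_k^2\le\bar k/n$. $\Box$

**Proof of Corollary 7.** Let $n_1$ be the number of complete cases. Given $n_1$, the expected squared discrepancy between $\hat G(\cdot\mid1_d)$ and $G(\cdot\mid1_d)$ is at most $4\bar k/(n_1+1)$. Also $\mathbb E(n_1+1)^{-1}\le1/\{ng(1_d)\}$ and $\sum_r\mathbb E\{\hat g(r)-g(r)\}^2\le1/n$. Hence
$$\mathbb E\|\hat T-T\|_k^2\le\frac{8\bar k}{n\,g(1_d)}+\frac{2\bar k}{n}.$$

For a signed measure $\sigma$ on $[0,1]$,
$$\int_0^2\sigma([0,t])^2dt\le2\,\sigma([0,1])^2+2\int_0^1\{\sigma([0,t])-t\,\sigma([0,1])\}^2dt=2\|\sigma\|_{k_0}^2 .$$
Tensor products preserve the ordering of positive semidefinite kernels, so $\ell(F',F)^2\le2^d\|F'-F\|_k^2$. This also shows that $\|\cdot\|_k$ is a norm. Since $\bar k=(4/3)^d$, Theorem 6 gives the stated bound.

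Under MCAR, $T(G)$ is the true distribution and belongs to $\Theta(G)$, so $A(G)=T(G)$.

For $g$ uniformly close to the constant density $1/|\mathcal R|$, define
$$f(x,r)=g(r)\{g(x\mid1_d)+g(x_r\mid r)-g(x_r\mid1_d)\}.$$
This is a density bounded away from zero, with $Mf=g$ and $\|f\|_s\le C\|g\|_s$ for every $s\ge0$. In pattern $r$, the density of $F-T$ depends only on $x_r$. Since $\int_0^1k_0(u,v)\,dv=1$, the function $\int k(x,x')\,(F-T)(dx',r)$ also depends only on $x_r$. Thus $F-T$ is orthogonal to $F'-F$ for every $F'\in\Theta(G)$, and so $F=A(G)$. This proves (A1) and (A2). $\Box$
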